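# Uniform Assignments Despite Overlap: A Finite Test for Almost All Positive Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order MPE (Most Probable Explanation) query becomes propositional when it has a *uniform* solution, which gives one value to all ground atoms of each predicate. Known rules provide only sufficient conditions for this. We ask whether one can tell exactly which models have a uniform MPE on all large populations. We consider completely shattered, constant-free parfactor models with positive tables and one population size, allowing any number of logical variables and any overlaps. We give a test that examines finitely many population sizes, is never wrong, and halts for all tables outside a closed set of measure zero. We also characterize the structures for which the answer is positive for almost all tables. For structures whose largest parfactors see a unary label on the relevant arguments, we show that conditional uniformity, if asymptotically optimal, is almost always exactly optimal on large populations. Finally, if zero entries are prescribed, or entries are tied as in Markov logic, the question is undecidable even on an open set of parameters.

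## 1 Introduction

Lifted inference answers queries on a relational model without grounding it. For the MPE query, a large saving comes from *uniform assignments* (UA), introduced by Apsel and Brafman [1]. If some MPE is uniform, the query reduces to one with a single random variable per predicate, whatever the population size.

So far, uniformity has been established by sufficient conditions. The procedure of [1] is symbolic, and gives up on every logical variable involved in an overlap. Later rules cover non-shared Markov Logic Networks (MLNs) [12], single-occurrence variables [7] and marginal MAP [13]. The closing example of [1] and the tautology-at-extremes rule of [7] also use the potentials. When no rule applies, nothing is learned about the MPE.

In this paper we look for an exact test. Call a model *eventually uniform* if it has a uniform MPE on every sufficiently large population. Can this be recognized by examining finitely many populations? There is reason for doubt. The optimality of a uniform assignment is a linear inequality between substructure densities, and such inequalities are undecidable in general [4]. They can be verified up to any additive error [6], but this does not show that an assignment is exactly optimal.

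Our main result is that, for positive tables, this obstacle is confined to a set of measure zero. We define the *margin* of a uniform assignment as the least loss in log-weight per unit of deviation from it. We prove that the margin converges at rate $1/n$ in every model, with an explicit constant. This yields a test that is never wrong and halts for almost all tables. For random tables it goes beyond population size $N$ with probability $O(1/N)$, and this rate is optimal.

Three further results complete the picture. A symbolic condition characterizes the structures that are eventually uniform for almost all tables, and it tolerates overlaps that defeat the symbolic rules of [1; 7]. For a class of labelled structures, asymptotic optimality of a conditional UA almost always implies exact optimality. Lastly, no test like ours exists for tables with zeros, or for almost all weights of an MLN. The last result rests on the undecidability of subgroup tests [2; 3].

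Several of our tools are borrowed. Comparing population sizes by sampling is standard when an additive error suffices [5; 9]. We need an error proportional to the deviation, whose closest analogue, for unary predicates, is Pólya's theorem with corner zeros [11]. A positive margin is a form of *perfect stability*, for which Pikhurko et al. [9] give sufficient conditions based on flag algebra certificates. Our perturbation argument is in the style of the isolation lemma [8]. The dominance of formulas with many logical variables is familiar from work on population size [10].

We begin with background and a walk-through. Formal definitions and the detection algorithms follow, then the extension to conditioning and the undecidability result. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Model Representation

All logical variables range over one population $[n]=\{1,\dots,n\}$. A predicate $p$ has an arity $a_p$ and a finite range with at least two values. A *parfactor* $g$ consists of a set $L_g$ of logical variables, a set $C_g$ of inequalities $X\neq Y$, a list $A_g$ of atoms, and a table $\phi_g$. The arguments of an atom are distinct logical variables. A variable of $L_g$ need not occur in any atom. A substitution $\sigma:L_g\to[n]$ is *legal* if it satisfies $C_g$.

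As in [1], models are *completely shattered*. Here this means that all atoms of a predicate carry the same inequalities among their own argument positions. The tuples satisfying these inequalities give the ground atoms of the predicate. The other tuples are *excluded*.

A *structure* is a model without its tables. Until Section 7 all entries are positive, and we write $\psi_g=\ln\phi_g$. "Almost all tables" refers to Lebesgue measure on the vector $\psi$ of all log-entries. An MPE is an assignment $v$ to the ground atoms that maximizes

$$F_n(v)=\sum_g\ \sum_{\sigma\text{ legal}}\psi_g\big(v(A_g\sigma)\big).$$

We use the following parameters:

- $w=\max_g|L_g|$, which we assume is at least 1;
- $K=\sum_g|A_g|$, the number of atoms;
- $B$, the largest difference between two entries of one log-table;
- $H=BKw^2$.

### 2.2 Uniform Assignments and Overlap

A *uniform assignment* $u$ gives one value $u_p$ to all ground atoms of each predicate $p$. We write $\psi_g(u)$ for the entry it selects in parfactor $g$.

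A *position* is a predicate together with an argument index. Two positions are *linked* if some parfactor has the same logical variable in both. The connected components of this relation are called *classes*. A set of parfactors is *overlap-free* if none of them has two different variables in positions of the same class. This is the single-occurrence condition of [7]. In the absence of constraints, it guarantees a uniform MPE for all tables.

## 3 Walk-through

### 3.1 A Harmless Overlap

Consider $\phi_1:p(X),q(X)$ and $\phi_2:p(X),q(Y)$. This model is used in [1] to illustrate an overlap that no fusion avoids.

Suppose the largest entry of $\psi_2$ exceeds the others by at least $\delta>0$, and let $u$ select it. If $k$ individuals deviate from $u$, at least $k/2$ of them deviate on the same predicate. Hence at least $kn/2$ groundings of $\phi_2$ lose $\delta$ or more, while $\phi_1$ gains at most $kB$ in total. So $u$ is the unique MPE once $n>2B/\delta$.

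### 3.2 A Late Failure

Now consider $\phi:p(X),p(Y)$ with $p$ Boolean. Put

$$a=\psi(0,1)+\psi(1,0)-2\psi(0,0),\qquad h=\psi(0,0)-\psi(1,1).$$

Setting $k$ atoms to 1 gains $k(n-k)a-k^2h$ over the all-zero assignment. Let $\frac12\le h\le1$ and $0<a<\frac1{2N}$. The all-zero assignment is then the unique MPE at size $N$, yet no MPE is uniform when $n>1+1/a$.

Thus a uniform MPE on a small population proves nothing by itself. Approximating $\max F_n/n^2$ does not help either, since no approximation separates a tiny gain from no gain.

The gain *per deviating atom* behaves better. Dividing it by $kn$ and maximizing over $k\geq1$ gives a quantity that tends to $\max(a,-h)$. This limit is strictly negative when $a<0<h$, so an approximation can certify uniformity. We will show that the same normalization works in every model.

## 4 Formal Definitions

### 4.1 Degrees and Layers

The *degree* of a parfactor is $\deg g=|L_g|$. The degree of a predicate is the largest degree of a parfactor containing it. Let $G_e$ and $P_e$ be the parfactors and the predicates of degree $e$.

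When $P_e\neq\emptyset$, *layer* $e$ is obtained from $G_e$ by deleting all constraints and all atoms whose predicate is outside $P_e$. Links and classes are computed separately in each layer.

**Example 4.1.** Consider

$$\begin{aligned}\phi_1&:fr(X,Y),fr(Y,Z),fr(X,Z)\\ \phi_2&:fr(X,Y),visits(X,U),buys(Y,V)\\ \phi_3&:fr(X,Y),rich(X).\end{aligned}$$

Layer 4 consists of $\phi_2$, and layer 2 consists of the atom $rich(X)$. There is no layer 3. Both layers are overlap-free, although the model is not.

### 4.2 The Margin

Fix a uniform assignment $u$. For an assignment $v$, let $d_p(v)$ be the number of ground atoms of $p$ on which $v$ differs from $u$, divided by $n^{a_p}$. For $n\geq w$, the *deviation* of $v$ and the *margin* of $u$ are

$$D(v)=\sum_p n^{\deg p}\,d_p(v),\qquad \Gamma_n(u)=\min_{v\neq u}\frac{F_n(u)-F_n(v)}{D(v)}.$$

The margin is positive exactly when $u$ is the unique MPE. It is negative exactly when $u$ is not an MPE.

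### 4.3 The Limit Margin

A *world* $\omega$ consists of a finite set $I$, a probability distribution on $I$, and a value $\omega(p(\bar x))$ for every predicate $p$ and every $\bar x\in I^{a_p}$. In a world, logical variables are drawn independently from this distribution, and constraints are ignored. Put

$$d_p(\omega)=\Pr\big[\omega(p(\bar x))\neq u_p\big],\qquad d(\omega)=\sum_pd_p(\omega),$$

$$\Delta_e(\omega)=\sum_{g\in G_e}\mathbb E_\sigma\Big[\psi_g(u)-\psi_g\big(\omega(A_g\sigma)\big)\Big].$$

A substitution contributes only if one of its atoms deviates from $u$. Therefore

$$|\Delta_e(\omega)|\le BK\,d(\omega).\tag{1}$$

For a layer $e$, let $\gamma_e(u)$ be the infimum of $\Delta_e(\omega)/d(\omega)$ over the worlds that agree with $u$ outside $P_e$ and have $d(\omega)>0$. The *limit margin* is $\gamma(u)=\min_e\gamma_e(u)$. We write $\gamma^*=\max_u\gamma(u)$.

Since $\Delta_e$ is linear in $\psi$, applying (1) to the difference of two vectors of log-entries shows that $\gamma(u)$ and $\gamma^*$ are continuous in $\psi$.

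## 5 Detecting Eventual Uniformity

### 5.1 A Test That Reads the Tables

The limit margin is an infimum over worlds of unbounded size, and its denominator can be arbitrarily small. Nevertheless, one population size determines it to a known accuracy.

**Proposition 1.** *For every model with positive tables, every uniform assignment $u$ and every $n\geq w$,*

$$|\Gamma_n(u)-\gamma(u)|\le H/n.$$

*Proof outline.* The full proof is in the Appendix. An assignment can be read as a world, and a world can be sampled to give an assignment. The errors come from colliding variables and from parfactors of lower degree. Each error is charged to a deviating atom, so their total is $O(D(v)/n)$. □

---

**Algorithm 1:** TEST-UNIFORM

**input**: a model with positive tables

**for** $N=w,w+1,\dots$ **do**

1. Compute $\Gamma_N(u)$ for every uniform assignment $u$.
2. If some $u$ has $\Gamma_N(u)>2H/N$, **return** "$u$ is the unique MPE for all $n\geq N$".
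3. If every $u$ has $\Gamma_N(u)<-2H/N$, **return** "no MPE is uniform for any $n\geq N$".

---

We assume exact arithmetic on the log-entries, which is available when they are rational.

**Proposition 2.** *Fix a structure.*

*(i) Every answer of Algorithm 1 is correct.*

*(ii) The algorithm halts whenever $\gamma^*\neq0$. The log-tables with $\gamma^*=0$ form a closed set of measure zero.*

*(iii) If the log-entries are independent and uniform on $[-1,1]$, the algorithm continues past round $N$ with probability $O(1/N)$. The constant depends only on the structure.*

*Proof.* By Proposition 1, $|\Gamma_n(u)-\Gamma_N(u)|\le2H/N$ for all $n\geq N$. This gives (i). The same proposition shows that the algorithm halts by round $N$ if $|\gamma^*|>3H/N$.

For each predicate $p$, fix a *home atom* of $p$ in a parfactor of degree $\deg p$. Let $z_u$ be the vector whose coordinate at a table entry counts the home atoms that differ from $u$ in that entry. The home atoms in $G_e$ are exactly those of $P_e$. So adding $tz_u$ to $\psi$ lowers $\Delta_e(\omega)$ by $t\,d(\omega)$, for every world in the definition of $\gamma_e(u)$. It therefore lowers $\gamma(u)$ by exactly $t$.

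Consequently, each line parallel to $z_u$ meets the set $\{|\gamma(u)|\le\varepsilon\}$ in a segment of length $2\varepsilon\|z_u\|_2$. By Fubini's theorem, this set has measure zero for $\varepsilon=0$, and its intersection with the cube has measure $O(\varepsilon)$. A union bound over the finitely many $u$ gives (ii) and (iii). Closedness follows from continuity. □

The rate in (iii) cannot be improved in general. The tables of Section 3.2 have probability $\Omega(1/N)$, and for them neither answer is true from size $N$ onward.

The proof needs very little randomness. Fix arbitrary positive tables, such as those of an MLN, and add one bias for each value of each home atom. The direction $z_u$ is a change of these biases, so the test halts for almost all biases.

### 5.2 A Symbolic Test

We next determine when the structure alone guarantees a positive answer for almost all tables.

---

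**Algorithm 2:** SOLVE-BY-LAYERS

**input**: a model with positive tables whose layers are overlap-free

**foreach** layer $e$, in decreasing order of degree, **do**

1. For each choice $y$ of one value per predicate in $P_e$, let $f_e(y)$ be the sum of the log-entries of $G_e$ selected by $y$ and by the values already chosen.
2. Set $u$ on $P_e$ to a maximizer of $f_e$.

**return** $u$

---

**Proposition 3.** *A structure is eventually uniform for almost all positive tables if and only if each of its layers is overlap-free. More precisely:*

*(i) Suppose all layers are overlap-free. Outside finitely many hyperplanes, every maximum in Algorithm 2 exceeds the runner-up by at least some $\delta>0$. The output is then the unique MPE whenever $n\geq w$ and $n>KH/\delta$.*

*(ii) Otherwise, there is a nonempty open set of log-tables for which no MPE is uniform when $n$ is large.*

*Proof.* (i) Different choices $y$ select different entries in some parfactor of $G_e$. Hence ties occur only on finitely many hyperplanes.

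Let $\omega$ agree with $u$ outside $P_e$. Draw one individual independently for each class of layer $e$. Let $y_p$ be the value of $p$ in $\omega$ when each position receives the individual of its class. Different variables of a parfactor in this layer lie in different classes, so they receive independent individuals. It follows that $\Pr[y_p\neq u_p]=d_p(\omega)$ and

$$\Delta_e(\omega)=\mathbb E\big[f_e(u)-f_e(y)\big]\geq\delta\max_{p\in P_e}d_p(\omega)\geq\frac{\delta}{K}\,d(\omega).$$

Thus $\gamma(u)\geq\delta/K$, and Proposition 1 applies.

(ii) Let layer $e$ have an overlap. We will mark at most one position per predicate and find $k\geq1$ pairs of atoms, each pair within one parfactor of the layer, such that:

- pair $i$ has predicates $p_{i-1}$ and $p_i$, where $p_k=p_0$, and all these predicates have a marked position;
- for $i<k$, the atoms of pair $i$ have the same variable in their marked positions;
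- the atoms of pair $k$ have different variables there.

Suppose first that some class contains two positions of one predicate. Take a shortest chain of links $o_0,\dots,o_k$ between two such positions, minimizing over all predicates. Then $o_0,\dots,o_{k-1}$ belong to different predicates. Mark these positions, and take the pairs of atoms that witness the links. In the last pair, the second atom has the shared variable at $o_k$, so it has a different variable at its marked position $o_0$.

Otherwise, take two atoms of one parfactor with different variables in the same class. Join the two positions by a chain of links, possibly of length zero, and mark the positions on the chain. The links give the first $k-1$ pairs, and the two atoms give the last.

Now map the range of each predicate onto $\{0,1\}$, and say that two atoms *disagree* if their values have different images. Start with all log-entries equal to zero. For each $i<k$, subtract 1 from the entries in which pair $i$ disagrees. Add 1 to the entries in which pair $k$ disagrees.

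Under a uniform $u$, pair $k$ can disagree only if an earlier pair does. Hence $\sum_{g\in G_e}\psi_g(u)\le0$. Consider the world on $\{0,1\}$, with equal probabilities, in which the image of each marked predicate equals its marked argument and all other predicates follow $u$. Only pair $k$ ever disagrees, and it does so with probability $\frac12$. So $\Delta_e\le-\frac12$, and $\gamma(u)<0$ for every $u$. By continuity, $\gamma^*<0$ on a neighbourhood of these tables. Proposition 1 completes the proof. □

The condition ignores constraints, which in [1] force the anchoring of an entire effect scope. It also ignores every occurrence of a predicate outside the largest parfactors containing it.

### 5.3 Complexity Analysis

The condition of Proposition 3 is checked in polynomial time by computing connected components. Algorithm 2 solves one propositional MPE problem per layer, with one random variable per predicate.

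For a fixed structure of maximum arity $a$, round $N$ of Algorithm 1 enumerates $2^{O(N^a)}$ assignments. When $\gamma^*\neq0$, the last round satisfies $N\le w+1+3H/|\gamma^*|$. The cost is independent of the population on which the query is asked, but it can be very large. We make no claim of practical efficiency for this test.

## 6 UA under Conditioning

In [1], conditioning on a unary atom splits the population into groups that may then be uniformly assigned. We now consider solutions of this form in the presence of overlaps.

A structure is *labelled* by a unary predicate $\ell\in P_w$ if each $p\in P_w$ has an atom in a parfactor of degree $w$ that also contains $\ell(X)$ for every argument $X$ of that atom. We take these as the home atoms.

A *pattern* $\pi$ consists of a nonempty set $T\subseteq range(\ell)$ and a map $u_p:T^{a_p}\to range(p)$ for each $p\in P_w\setminus\{\ell\}$. An assignment or a world *follows* $\pi$ if all labels lie in $T$, and each atom of such a $p$ has the value that $u_p$ gives to the labels of its arguments.

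**Proposition 4.** *For a labelled structure and almost all positive tables, exactly one of the following holds.*

*(a) There is a pattern that every MPE follows, for all large $n$.*

*(b) Every assignment that follows a pattern has log-weight $\Omega(n^w)$ below that of the MPE.*

*Proof outline.* The full proof is in the Appendix. For almost all tables, an asymptotically optimal pattern remains optimal when deviations receive a small reward. This forces an MPE to have nearly optimal label proportions. We reweight the individuals to make these proportions exactly optimal, and deduce that removing the remaining deviations would increase the log-weight. □

Suppose that (a) holds and that all predicates have degree $w$. For large $n$, an exact MPE is then found by comparing at most $(n+1)^{|T|-1}$ vectors of label counts. For a fixed model this takes polynomially many arithmetic operations, whatever the overlaps. Unlike Proposition 2, the statement gives no computable threshold on $n$.

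**Example 6.1.** Let $\phi:\ell(X),\ell(Y),\ell(Z),fr(X,Y),fr(Y,Z),fr(X,Z)$, with Boolean predicates. Conditioning on $\ell$ leaves the overlap in $fr$ intact. Take any log-table close to the indicator of $\ell(X)\neq\ell(Y)$, and subtract a large constant wherever $fr(X,Y)$ differs from the indicator of $\ell(X)=\ell(Y)$. Correcting $fr$ then improves any world, so (a) holds for almost all such tables, and both labels are used.

## 7 Zero Entries and Tied Entries

One might hope to extend Proposition 2 to hard constraints, or to almost all weight vectors of an MLN. Both extensions are impossible.

**Proposition 5.** *From a Turing machine $M$ one can compute a model with free parameters and a nonempty open rational polyhedron $U$ of parameter values, with the following property. For every point of $U$ and all large $n$, the all-false assignment is the unique MPE if $M$ does not halt, and no MPE is uniform if $M$ halts. This holds in each of two settings:*

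*(i) some table entries are prescribed to be zero, and the parameters are all the other log-entries;*

*(ii) the model is a quantifier-free MLN with inequality constraints and no hard formulas, and the parameters are its weights.*

*Proof outline.* The full proof is in the Appendix. Binary predicates encode permutations, and a reward counts the tuples of individuals that pass a subgroup test. The reward exceeds a fixed cost of leaving the all-false assignment exactly when $M$ halts. □

Consequently, no test that is never wrong can halt on even one rational point of each $U$. Otherwise, running it on all those points in parallel would decide the halting problem.

## 8 Conclusion

For the models studied here, eventual uniformity can be decided for almost all positive tables by examining finitely many populations. The structures that are eventually uniform for almost all such tables are exactly those without an overlap inside a layer. Zero entries or tied entries can make the question undecidable on an open set.

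Our tests concern assignments that are uniform on every predicate. We do not know whether a similar test exists for the partially uniform assignments of [1], where some positions remain anchored. It would also be useful to replace the enumeration in Algorithm 1 by a relaxation, since any lower bound on $\Gamma_N(u)$ above $2H/N$ is a valid certificate.

## Appendix – Proofs

Throughout, $b=\binom w2$.

**Lemma.** *Let $v$ and $\hat v$ give values to all tuples over $[n]$, and let $d_p$ be the fraction of tuples of $p$ on which they differ. Let $C$ be a set of inequalities on $L_g$. Suppose that whenever an inequality of $C$ joins two arguments of an atom of $g$, the maps $v$ and $\hat v$ agree on all instances of that atom that violate it. Then*

$$\sum_{\sigma\text{ violating }C}\big|\psi_g(\hat v(A_g\sigma))-\psi_g(v(A_g\sigma))\big|\ \le\ Bb\,n^{\deg g-1}\sum_{\alpha\in A_g}d_{p(\alpha)},$$

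*where $p(\alpha)$ is the predicate of $\alpha$.*

*Proof.* Each term is at most $B$. A nonzero term requires an atom $\alpha$ on which $v$ and $\hat v$ differ, and a violated inequality $X\neq Y$. By assumption, $X$ and $Y$ are not both arguments of $\alpha$. Fix $\alpha$, with predicate $p$, and fix the inequality. There are $d_pn^{a_p}$ choices for the arguments of $\alpha$, and each has $n^{\deg g-a_p-1}$ completions with $\sigma(X)=\sigma(Y)$. Summing over atoms and inequalities gives the bound. □

### Proof of Proposition 1

*Lower bound.* Let $v\neq u$ and $D=D(v)$. Extend $v$ to the excluded tuples by the values of $u$. We modify the sum $F_n(u)-F_n(v)$ in two steps.

First, add the illegal substitutions. The Lemma applies with $C=C_g$ and $\hat v=u$. Every predicate $p$ in $g$ satisfies $n^{\deg g-1}d_p(v)\le D/n$, so the sum changes by at most $BKbD/n$.

Second, in each parfactor $g$, replace the value of every atom with $\deg p>\deg g$ by $u_p$. Each such atom changes the sum by at most $Bn^{\deg g}d_p(v)\le BD/n$.

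What remains is $\sum_en^e\Delta_e(v_e)$. Here $v_e$ is the world on $[n]$, with equal probabilities, that agrees with $v$ on $P_e$ and with $u$ elsewhere. This sum is at least $\gamma(u)\sum_en^ed(v_e)=\gamma(u)D$. Hence

$$\Gamma_n(u)\geq\gamma(u)-BK(b+1)/n.$$

*Upper bound.* Take a layer $e$ and a world $\omega$ in the definition of $\gamma_e(u)$. Put $\rho=\Delta_e(\omega)/d(\omega)$. Draw $h(1),\dots,h(n)$ independently from the distribution of $\omega$. Define $v(p(\bar x))=\omega(p(h(\bar x)))$ if $\bar x$ has distinct entries, and $v(p(\bar x))=u_p$ otherwise.

Let $\eta_k=n(n-1)\cdots(n-k+1)/n^k$. For $p\in P_e$ we have $1-b/n\le\eta_e\le\eta_{a_p}\le1$. Since $n\geq w$,

$$\mathbb E\,D(v)=n^e\sum_{p\in P_e}\eta_{a_p}d_p(\omega)>0.$$

We split $F_n(u)-F_n(v)$ into four parts.

1. Parfactors of degree above $e$ contain no predicate of $P_e$, and contribute zero.
2. Parfactors of degree below $e$ contribute at most $BKD(v)/n$.
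3. Legal non-injective substitutions in $G_e$ contribute at most $BKbD(v)/n$. This is the Lemma, with $C$ containing all inequalities.
4. Injective substitutions in $G_e$ are all legal. Their expected contribution is $\eta_en^e\Delta_e(\omega)=\kappa\rho\,\mathbb E\,D(v)$ for some $\kappa\in[\eta_e,1]$.

By (1), $\kappa\rho\le\rho+BKb/n$. The inequality $\Gamma_n(u)D(v)\le F_n(u)-F_n(v)$ holds for every outcome, including $v=u$. Taking expectations and dividing by $\mathbb E\,D(v)$ gives

$$\Gamma_n(u)\le\rho+BK(2b+1)/n.$$

Take the infimum over $e$ and $\omega$, and use $2b+1\le w^2$. □

### Proof of Proposition 4

For a world $\omega$, let

$$f(\omega)=\sum_{g\in G_w}\mathbb E_\sigma\,\psi_g(\omega(A_g\sigma)),\qquad V=\sup_\omega f(\omega).$$

An assignment $v$, extended in any way to the excluded tuples, is a world on $[n]$ with equal probabilities. It satisfies $F_n(v)=n^w(f(v)+O(1/n))$. Conversely, sampling $n$ individuals independently from a world $\omega$ gives an assignment with expected log-weight $n^w(f(\omega)+O(1/n))$. The constants depend only on the model, so

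$$\max_vF_n(v)=n^w\big(V+O(1/n)\big).\tag{2}$$

If $\omega$ follows $\pi$, then $f(\omega)$ is a polynomial $f_\pi(x)$ in its label distribution $x$. Let $V_\pi=\max_xf_\pi(x)$. If $V>V_\pi$ for each of the finitely many patterns, then (b) follows from (2).

*The exceptional tables.* Define

$$m_\pi(\omega)=\Pr[\ell(X)\notin T]+\sum_{p\in P_w\setminus\{\ell\}}\Pr\big[\ell(\bar X)\in T^{a_p}\text{ and }p(\bar X)\neq u_p(\ell(\bar X))\big].$$

Since the structure is labelled, each of these events can be read from the table of the corresponding home atom. So there is a vector $z_\pi$ such that adding $tz_\pi$ to $\psi$ turns $f$ into $f+t\,m_\pi$. This leaves $V_\pi$ unchanged.

Let $Z_\pi$ be the set of log-tables for which $V=V_\pi$, but $\sup(f+t\,m_\pi)>V_\pi$ for all $t>0$. It is a Borel set, because $V$ and $V_\pi$ are continuous in $\psi$. It is empty if $z_\pi=0$. Otherwise, by its definition, it meets each line parallel to $z_\pi$ at most once. Hence it has measure zero, and we discard all the sets $Z_\pi$.

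*Approximate optimality.* Suppose $V=V_\pi$ for some $\pi$, and choose such a pattern with $|T|$ minimal. Then every maximizer of $f_\pi$ has full support. The maximizers form a compact set, so their coordinates are bounded away from zero. Since $\psi\notin Z_\pi$, there is $t>0$ with

$$f(\omega)+t\,m_\pi(\omega)\le V\quad\text{for every world }\omega.\tag{3}$$

Let $v$ be an MPE at size $n$. Obtain $\hat v$ by replacing every label outside $T$ with a fixed label in $T$, and then setting the other predicates of $P_w$ according to $\pi$. Predicates of lower degree are unchanged. On the excluded tuples of $P_w$, give both $v$ and $\hat v$ the values that $\pi$ prescribes for the new labels.

Let $d$ be the sum, over predicates, of the fraction of tuples on which $v$ and $\hat v$ differ. A differing tuple is either counted by $m_\pi$ or has an argument whose label was replaced. Hence

$$d\le(1+Kw)\,m_\pi(v).\tag{4}$$

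By (2) and (3), $m_\pi(v)=O(1/n)$. So the label distribution $x$ of $\hat v$ satisfies $f_\pi(x)\geq f(v)-BKd\geq V-O(1/n)$. By compactness, some maximizer $x^*$ of $f_\pi$ has $x^*_s/x_s=1+o(1)$ for all $s\in T$. The $o(1)$ term is uniform over the choice of MPE.

*Exact optimality.* Let $\mu$ give probability $x^*_s/(nx_s)$ to each individual whose label in $\hat v$ is $s$. Write $v^\mu$ and $\hat v^\mu$ for the two worlds with this distribution. Then $f(\hat v^\mu)=f_\pi(x^*)=V$, and (3) gives

$$f(\hat v^\mu)-f(v^\mu)\geq t\,m_\pi(v^\mu)\geq t(1-o(1))\,m_\pi(v).$$

Returning to equal probabilities multiplies the probability of each substitution by $1+o(1)$. Only substitutions that meet a differing tuple contribute to the left side, so it changes by $o(1)\cdot BKd$. By the Lemma, illegal substitutions account for $O(n^{w-1}d)$ of the difference in log-weight. The same bound holds for parfactors of lower degree. Together with (4), this yields

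$$F_n(\hat v)-F_n(v)\geq n^wd\left(\frac{t}{1+Kw}-o(1)\right).$$

Since $v$ is an MPE, $d=0$ for all large $n$. Thus $v$ follows $\pi$, which is (a). The two alternatives are clearly exclusive. □

### Proof of Proposition 5

We use Theorems 7.3 and 7.4 of [2], the second of which is proved in [3]. Together they compute from $M$ a subgroup test and a rational $\lambda\in(0,1)$. The sofic value of the test is 1 if $M$ halts, and at most $1-\lambda$ otherwise. Combining all challenges of positive probability into one gives the following form.

> From $M$ one can compute a finite set $\Sigma$, a finite set $W$ of words over $\Sigma\cup\Sigma^{-1}$, a family $\mathcal A$ of subsets of $W$, and $\lambda$. Let each $s\in\Sigma$ act as a permutation of a finite set, and call a point $x$ *good* if $\{\tau\in W:\tau x=x\}\in\mathcal A$. If $M$ halts, the fraction of good points can be arbitrarily close to 1. Otherwise it never exceeds $1-\lambda$.

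Enlarge $W$, adjusting $\mathcal A$, so that it contains the empty word $\epsilon$ and is closed under taking suffixes. Choose $k\geq1$ with $(1-\lambda)^k\le\frac15$.

*Encoding good points.* Introduce Boolean binary predicates $eq$ and $p_s$ for $s\in\Sigma$. A *block* consists of logical variables $X_\tau,Y_\tau$ for $\tau\in W$. Let $\beta$ be the conjunction of:

- $eq(X_\tau,Y_\tau)$ for all $\tau\in W$;
- $p_s(X_\tau,Y_{s\tau})$ whenever $s\tau\in W$;
- $p_s(X_{s^{-1}\tau},Y_\tau)$ whenever $s^{-1}\tau\in W$;
- the quantifier-free condition $\{\tau:eq(X_\epsilon,Y_\tau)\}\in\mathcal A$.

Suppose the binary predicates are graphs of partial injections on $[n]$. Extend them to permutations, and let $s$ act as $eq^{-1}\circ p_s$. In a block satisfying $\beta$, we have $X_\tau=\tau X_\epsilon$. Moreover, $eq(X_\epsilon,Y_\tau)$ holds exactly when $X_\tau=X_\epsilon$. So the block is determined by $X_\epsilon$, which is good. Conversely, if $eq$ is the identity and each $p_s$ is a permutation, every good point gives a satisfying block.

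*The model for (i).* Add a Boolean nullary predicate $q$, and a Boolean predicate $r$ whose arguments are $k$ disjoint blocks. Use zero entries to impose three kinds of rules:

1. Each binary predicate $p$ is a partial injection. That is, $p(X,Y)\wedge p(X,Y')$ is forbidden for $Y\neq Y'$, and similarly in the other position.
2. Each true binary atom implies $q$.
3. Each true atom of $r$ implies $\beta$ on all its blocks.

Let $j$ be the largest degree of these parfactors. Add a parfactor on $r$ with $j$ extra logical variables, in which the log-entry for true exceeds that for false by $\rho$. Add a parfactor on $q$ with $k+j$ logical variables, in which the log-entry for false exceeds that for true by $\kappa$. The set $U$ is given by $3<\rho<4$ and $1<\kappa<2$, with no other restriction. No inequality joins two arguments of an atom, so the model is completely shattered.

The only assignment that obeys the rules and has $q$ false is the all-false assignment $u_0$. If $v$ obeys the rules, has $q$ true, and has $R$ true atoms of $r$, then

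$$F_n(v)-F_n(u_0)=n^j\big(\rho R-\kappa n^k+O(1)\big).\tag{5}$$

If $M$ does not halt, then $R\le n^k/5$. So (5) is negative for large $n$, and $u_0$ is the unique MPE.

If $M$ halts, take an action whose fraction of good points exceeds $(3/4)^{1/k}$. Fill $[n]$ with disjoint copies of it, and let the generators fix the remaining points. For large $n$ this allows $R\geq\frac34n^k$, and (5) is positive. For $n\geq2$, a uniform assignment that obeys the rules has all binary atoms false, so $R=0$. For large $n$ it is no better than $u_0$. Hence no MPE is uniform.

*The model for (ii).* Use the formulas $r$ and $\neg q$, with weights $\rho$ and $\kappa$ and with the same logical variables as above. Turn each rule into a formula with a positive weight and $J$ extra logical variables, where $J$ exceeds the degrees of those two formulas. Extra variables can be introduced through tautological conjuncts. Let $U$ require the same bounds on $\rho$ and $\kappa$, and positivity of the other weights.

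One violation of a rule now costs $\Omega(n^J)$, while the other two formulas can gain only $O(n^{J-1})$. For large $n$, every violating assignment is therefore worse than $u_0$. The remaining assignments are analysed as in (i). □

## References

[1] U. Apsel and R. I. Brafman. Exploiting uniform assignments in first-order MPE. *UAI*, 2012. arXiv:1210.4845.

[2] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[3] L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[4] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 2011.

[5] O. Kuželka, Y. Wang, J. Davis and S. Schockaert. Relational marginal problems: Theory and estimation. *AAAI*, 2018.

[6] L. Lovász and B. Szegedy. Random graphons and a weak Positivstellensatz for graphs. *Journal of Graph Theory*, 2012.

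[7] H. Mittal, P. Goyal, V. Gogate and P. Singla. New rules for domain independent lifted MAP inference. *NIPS*, 2014.

[8] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[9] O. Pikhurko, J. Sliačan and K. Tyros. Strong forms of stability from flag algebra calculations. *Journal of Combinatorial Theory, Series B*, 2019. arXiv:1706.02612.

[10] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting and S. Natarajan. Population size extrapolation in relational probabilistic modelling. *SUM*, 2014.

[11] V. Powers and B. Reznick. A quantitative Pólya's theorem with corner zeros. *ISSAC*, 2006.

[12] S. Sarkhel, D. Venugopal, P. Singla and V. Gogate. Lifted MAP inference for Markov logic networks. *AISTATS*, 2014.

[13] V. Sharma, N. A. Sheikh, H. Mittal, V. Gogate and P. Singla. Lifted marginal MAP inference. *UAI*, 2018. arXiv:1807.00589.
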